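# Independent Learning of Nash Equilibria in Partially Observable Markov Potential Games with Sparsely Coupled Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jordan and Kamgarpour showed that players who do not communicate can learn an approximate Nash equilibrium of a partially observable Markov potential game in quasi-polynomial time. Their theorem needs fully decoupled dynamics, a filter that contracts after every observation, a lower bound on all observation probabilities, and a concentrability condition. We remove the last two conditions, replace contraction by stability in expectation, and allow coupled dynamics. Each player may take part in up to $k$ contacts per episode, at times that depend on the play, and players in contact move according to an arbitrary joint kernel. If the local filters forget within $m$ steps, our independent algorithm ends at a deterministic approximate Nash equilibrium. Its sample and time complexity are polynomial in the number of players, and quasi-polynomial overall when $k$ and $m$ are polylogarithmic. A lower bound shows that the exponential dependence on $km$ is necessary.

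## 1 Introduction

Agents in a shared environment usually see it only through their own sensors. Partially observable Markov games (POMGs) describe this situation. They are hard to learn even with one player, because a good decision may depend on the whole past [20]. With several players, each must also account for what the others remember.

Jordan and Kamgarpour [1] identified a class in which equilibria can be learned without communication. Their players have independent hidden chains and interact only through rewards with a potential structure. Suppose there are $N$ players, horizon $H$, and at most $A$ actions and $O$ observations per player. They prove that, with probability $1-\delta$, some iterate of their algorithm is an $\epsilon$-approximate Nash equilibrium after

$$\Big(\frac{\kappa NHAO}{\beta\epsilon}\Big)^{\mathcal O(\rho^{-1}\log(A/(\beta\epsilon)))}\log(1/\delta)\tag{1}$$

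episodes. Here $\rho$ is the contraction rate of the filter, $\beta$ bounds every observation probability from below, and $\kappa$ is a concentrability coefficient of the iterates. They name the restricted game class and the assumption on $\kappa$ as limitations. We address both.

**Tractable partial observability.** For one agent, filter stability makes short windows of the history nearly sufficient [2, 3]. Golowich, Moitra and Rohatgi proved that $\gamma$-observability implies stability in expectation [4], and gave a quasi-polynomial learner for observable models [5]. For games with coupled dynamics, the methods we know of use computational oracles [21] or shared information [6, 7].

**Learning without communication.** In fully observed potential games, Song, Mei and Bai [8] reduce equilibrium learning to single-agent learning by letting the players take turns. Arslan and Yüksel [9] avoid turn-taking through inertia. Etesami [10] studies decentralized learning when each player controls its own Markov chain.

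**Sparsely coupled dynamics.** Exact decoupling excludes robots that occasionally hand over a load, block one another in a doorway, or exchange a message. A single such event can change a value by order $H$, so it cannot be treated as a small perturbation. Models with occasional interactions have been studied for planning [11, 12, 13]. Their difficulty for learning is that another player can remember an encounter for the rest of the episode. The environment facing a player therefore need not be filter stable, even if every local chain is.

**Contributions.**

1. We show that a memory of the last $m$ steps, together with the steps surrounding each contact, suffices to respond nearly optimally to arbitrary opponents. Such a response can be learned with no coverage assumption (Proposition 2). The required $m$ does not grow with the number of players or contacts.
2. We give an independent algorithm whose final iterate is a deterministic approximate Nash equilibrium (Theorem 1). It applies to mixing local chains with arbitrary sensors, and to observable sensors with arbitrary local chains.
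3. Under the decoupling, potential and contraction assumptions of [1] alone, we replace (1) by $\mathrm{poly}(N,\log(1/\delta))\,(2H/\epsilon)^{\mathcal O(\rho^{-1}\log(2AO))}$ (Theorem 2).
4. We show that $(AO)^{\Omega(km)}$ episodes can be necessary (Proposition 4).

Section 2 defines the model and Section 3 the memory. Section 4 gives the algorithm, and Section 5 its guarantees. Full proofs are in the appendices.

## 2 Problem setting

**POMG with contacts.** Player $i\in[N]$ has finite sets $\mathcal S_i,\mathcal A_i,\mathcal O_i$ of states, actions and observations, of sizes at most $S,A,O$. The initial states $s_{i,1}\sim\mu_i$ are independent. At step $h\in[H]$, each player independently observes $o_{i,h}\sim\mathbb O_{i,h}(\cdot\mid s_{i,h})$ and chooses $a_{i,h}$. It receives $r_{i,h}(s_h,a_h)\in[0,1]$, which may depend on all states and actions.

For $h<H$, player $i$ knows a set $\mathcal C_{i,h}\subseteq\mathcal O_i\times\mathcal A_i$. It has a *contact* at step $h$ if $(o_{i,h},a_{i,h})\in\mathcal C_{i,h}$. If $I$ is the set of players with a contact, the next state has law

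$$\mathbb P^I_h(s'_I\mid s_I,a_I)\prod_{i\notin I}\mathbb P_{i,h}(s'_i\mid s_i,a_i).\tag{2}$$

The joint kernels $\mathbb P_h^I$ are arbitrary. We call $\mathbb P_{i,h}$ and $\mathbb O_{i,h}$ the *local kernels*. All kernels and rewards are unknown. Empty contact sets give the model of [1], and full contact sets allow arbitrary joint transitions.

**Policies and equilibria.** A policy $\pi_i$ maps each local history $\tau_h=(o_1,a_1,\dots,o_h)$ to a distribution over actions. Let $V_i(\pi)=\mathbb E^\pi\sum_h r_{i,h}(s_h,a_h)$. A profile $\pi$ is an *$\epsilon$-Nash equilibrium* if $V_i(\pi_i',\pi_{-i})\le V_i(\pi)+\epsilon$ for all $i$ and all history-dependent $\pi_i'$. Throughout, $\epsilon,\delta\in(0,1)$.

**Potential structure.** We state the potential condition on values.

**Assumption 1.** There is a function $\Phi$ with $V_i(\pi_i',\pi_{-i})-V_i(\pi)=\Phi(\pi_i',\pi_{-i})-\Phi(\pi)$ for all $i,\pi,\pi_i'$.

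This holds for common rewards, whatever the contacts. Without contacts, it follows from the stagewise condition of [1], which says that $r_{i,h}-\phi_h$ does not depend on $(s_i,a_i)$ for some functions $\phi_h$. Indeed, the expectation of $r_{i,h}-\phi_h$ then does not depend on $\pi_i$, so $\Phi(\pi)=\mathbb E^\pi\sum_h\phi_h$ is a potential.

**Sparsity.** Let $k\in\{0,\dots,H-1\}$.

**Assumption 2.** Under every profile, each player has more than $k$ contacts with probability at most $\epsilon/(16H)$.

Decoupled games have $k=0$. As another example, suppose a contact has conditional probability at most $\chi/H$ at each step. Then more than $k$ contacts occur with probability at most $(e\chi/(k+1))^{k+1}$, so $k=\mathcal O(\chi+\log(2H/\epsilon))$ suffices.

## 3 Approximating histories via contact memories

### 3.1 The environment of one player

Fix a player $i$ and arbitrary policies $\pi_{-i}$, and drop the index $i$. The *contact log* $y_h$ lists the tuples $(u,s_u,a_u,s_{u+1})$ for the player's contacts $u<h$. It contains hidden states, so the player cannot see it. Put $x_h=(y_h,s_h)$.

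**Lemma 1.** Condition on the player's states, observations and actions through step $h$. The mean reward at step $h$ is a function of $(x_h,a_h)$. If $h$ is a contact, the law of $s_{h+1}$ is also a function of $(x_h,a_h)$. Otherwise it is $\mathbb P_h(\cdot\mid s_h,a_h)$. These functions do not depend on the player's policy.

The player thus faces a single-agent problem with hidden state $x_h$. This is an instance of influence-based abstraction [13]. We write $b_h$ for the law of $x_h$ given $\tau_h$.

### 3.2 Contact memories and filter stability

**Memory.** Fix $m\ge1$. The *memory* $z_h$ is obtained from $\tau_h$ by blanking every step $t$ except those with

$$t>h-m,\qquad\text{or}\qquad u-m<t\le u+m\ \text{ for some contact }u<h.$$

After more than $k$ contacts we set $z_h=\bot$. The next memory is a function of $(z_h,a_h,o_{h+1})$. Let $\mathcal Z_h$ be the set of memories at step $h$ other than $\bot$. Then

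$$Z:=\sum_h|\mathcal Z_h|\le H^{k+1}(AO)^{(2k+1)m}.\tag{3}$$

A *memory policy* is a deterministic map from memories to actions, with a fixed default action at $\bot$. Without contacts, these are the deterministic $m$-window policies of [1].

For $z\in\mathcal Z_h$, let $v=u+m$, where $u$ is the last contact in $z$. Let $v=0$ if there is none.

- If $h>v$, the *anchor* of $z$ is the pair $c=(z_v,a_v)$, which can be read from $z$. It is empty when $v=0$.
- If $h\le v+m$, we call $z$ *plain*. Nothing was erased at the last step, so for $h>1$ the memory $z$ determines $(z_{h-1},a_{h-1},o_h)$.
- If $h>v+m$, we call $z$ *merged*. It consists of its anchor, the blank steps $v+1,\dots,h-m$, and a final window without contacts.

**Stability in expectation.** Consider a window $w=(o_t,a_t,\dots,o_{t+m-1})$ with $2\le t\le H-m+1$. Run the local kernels from $s_t=s$ with the actions of $w$. Let $M_w(s,s')$ be the probability of seeing the observations of $w$ and ending in $s_{t+m-1}=s'$. Given distributions $q_w$ on states, put

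$$L_w(s)=\sum_{s'}M_w(s,s'),\qquad e_w(s)=\|M_w(s,\cdot)-L_w(s)\,q_w\|_1 .$$

A *rule* $\sigma$ chooses each action of the window as a function of the window's observations so far. Write $w\sim\sigma$ for the at most $O^m$ windows consistent with it. Define

$$\theta_m=\max_{i,t}\ \min_{q}\ \max_{s,\sigma}\ \sum_{w\sim\sigma}e_w(s),\tag{4}$$

with $\theta_m=0$ for $m\ge H$, and fix minimizers $q_w$. The sum in (4) is the expected distance between the true posterior and a guess that ignores the starting state. It involves only the local kernels.

**Proposition 1.** Each of the following conditions, imposed on every player, gives the stated bound.

(a) If $\|\mathbb P_{i,h}(\cdot\mid s,a)-\mathbb P_{i,h}(\cdot\mid s',a)\|_1\le2(1-\rho)$ for all $h,s,s',a$, then $\theta_m\le\sqrt{2(1-\rho)^{m-1}\log S}$.

(b) If the sensors are $\gamma$-observable, meaning $\|\mathbb O_{i,h}b-\mathbb O_{i,h}b'\|_1\ge\gamma\|b-b'\|_1$ for all distributions $b,b'$, then $\theta_m\le\theta$ for $m\ge1+C\gamma^{-4}\log(S/\theta)$. Here $C$ is an absolute constant.

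(c) If every local Bayes update contracts the $\ell_1$ distance between any two beliefs by a factor $1-\rho$, then $\theta_m\le2(1-\rho)^{m-1}$.

These bounds are known. Part (a) is the argument of Boyen and Koller [17], and part (b) is from [4].

## 4 Independent learning algorithm

**Protocol.** As in [1], all players run the same algorithm over a common sequence of episodes. Each sees only its own observations, actions and rewards. They use no identities and no shared randomness, and the algorithm exchanges no messages.

### 4.1 Best responses in random slots

Set

$$\zeta=\frac{\epsilon}{100H},\qquad \lambda=\frac{\epsilon}{16NH},\qquad J=\Big\lceil\frac N\zeta\Big\rceil,\qquad K_0=\Big\lceil\frac{256N^2H^2}{\epsilon^2}\Big\rceil,$$

$$K=K_0\lceil\log_2(2/\delta)\rceil,\qquad n=\lceil32K^2\log(6NK/\delta)\rceil .$$

Let $T$ bound the number of episodes used by Algorithm 2 below.

> **Algorithm 1** (at player $i$). Start from any memory policy $\pi_i$. For rounds $j=1,\dots,K$:
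>
> 1. Perform $n$ trials, each consisting of $J$ slots of $T$ episodes. In each trial, pick a uniformly random slot, run Algorithm 2 from scratch in it, and play $\pi_i$ in all other episodes.
> 2. Say that a trial *fires* if its candidate's estimated value exceeds that of $\pi_i$ by more than $\epsilon/2$. Become *active* if the fraction of firing trials exceeds $\frac12+\frac j{4K}$.
> 3. If active, then with probability $\lambda$ replace $\pi_i$ by the candidate of a uniformly random firing trial.
>
> Output the final $\pi_i$.

The reduction to single-agent learning follows [8], and Step 3 is inertia as in [9]. The rising threshold in Step 2 makes the play stop changing, although no player can observe that the others are satisfied.

### 4.2 Exploration and policy search

The best-response routine builds, for each $z\in\mathcal Z_h$, a *roll-in* $\nu_z$. This is a memory policy for the steps before $h$ that tries to reach $z$. The basic operation is policy search by dynamic programming [14], which was used for exploration in [15, 16].

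> **Search** on steps $t_0,\dots,t_1$, given observable payoffs $g_t\ge0$ and a memory policy $\hat\pi$ for the steps after $t_1$. For $t=t_1,\dots,t_0$ and each $z\in\mathcal Z_t$:
>
> 1. For each action $a$, estimate $\mathbb E[\mathbf 1\{z_t=z\}\sum_{t'\ge t}g_{t'}]$ from fresh episodes that follow $\nu_z$, play $a$ at step $t$, and then follow $\hat\pi$.
> 2. Let $\hat\pi(z)$ be an action with the largest estimate.

> **Algorithm 2** (best response).
>
> 1. Roll-ins at step $1$ are empty. For $h=2,\dots,H$ and each $z\in\mathcal Z_h$:
>    - If $z$ is plain, let $\nu_z$ follow $\nu_{z_{h-1}}$ and then play $a_{h-1}$.
>    - If $z$ is merged, with anchor $(z_v,a_v)$ and window $w$, let $\hat\pi$ play the actions of $w$ from step $h-m+1$ on, and default actions afterwards. Run Search on steps $v+1,\dots,h-m$ with the single payoff $\mathbf 1\{z_h=z\}$. Let $\nu_z$ follow $\nu_{z_v}$, play $a_v$, and follow $\hat\pi$. If $v=0$, it just follows $\hat\pi$.
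> 2. Run Search on steps $1,\dots,H$ with the player's rewards as payoffs. The result is the candidate.
> 3. Estimate the values of the candidate and of the current policy.

All estimates are sample means. Their accuracy is specified in Appendix B.

## 5 Convergence to equilibrium

Put

$$\eta=\frac{\epsilon}{640H^5S},\qquad\theta=\frac{\eta^5}{200H}.\tag{5}$$

**Proposition 2.** Let Assumption 2 hold and let $\theta_m\le\theta$. Against any fixed $\pi_{-i}$, with probability at least $1-\zeta$, Algorithm 2 returns an $\epsilon/8$-best response among all history-dependent policies, and both value estimates are within $\epsilon/16$. Its episodes and running time are at most $(2SH(AO)^m/\epsilon)^{\mathcal O(k+1)}$.

**Proof overview.** Stability in expectation says nothing about the posterior after a rare window, and roll-ins are conditioned on rare windows. Summing errors over all windows would cost a factor $(AO)^m$, which can cancel the decay of $\theta_m$.

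We instead measure the error for a window on the scale of its own likelihood. These scales sum to $\mathcal O(S)$ along any rule. Hidden states that are hard to reach are discarded, as in [5, 16]. This handles the stretch between two contacts (Lemma 3).

To join the stretches, we redraw the hidden state and log at each contact from the roll-in posterior. Roll-ins extend one another exactly across a contact, so the errors add instead of multiplying (Lemma 4). This is why (5) does not involve $k$.

**Proposition 3.** Let Assumption 1 hold. Run Algorithm 1 with any $T$-episode routine that has the accuracy guarantee of Proposition 2. With probability at least $1-\delta$, the output is an $\epsilon$-Nash equilibrium. The number of episodes is $KnJT$.

Together, the two propositions give the main result.

**Theorem 1.** *Let Assumptions 1 and 2 hold, and choose $m$ with $\theta_m\le\theta$. If all players run Algorithm 1, then with probability at least $1-\delta$ their final memory policies form an $\epsilon$-Nash equilibrium. The number of episodes and each player's running time are at most*

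$$\mathrm{poly}\big(N,\log(1/\delta)\big)\Big(\frac{2SH(AO)^m}{\epsilon}\Big)^{\mathcal O(k+1)}.$$

*In particular, under condition (a) or (c) of Proposition 1 they are at most*

$$\mathrm{poly}\big(N,\log(1/\delta)\big)\Big(\frac{2SH}{\epsilon}\Big)^{\mathcal O((k+1)\rho^{-1}\log(2AO))}.\tag{6}$$

*Under condition (b), the same bound holds with $\gamma^4$ in place of $\rho$.*

**Efficiency.** The degree of the polynomial in $N$ is an absolute constant, and $S$ counts the states of one player. For fixed $\rho$ or $\gamma$, the bound (6) is quasi-polynomial whenever $k$ is polylogarithmic. Already for $k=0$, the theorem covers the gridworld of [1]. Their contraction assumption fails there, but the sensors are $1/2$-observable.

**The decoupled case.** The contraction assumption of [1] concerns only beliefs that arise from histories, whereas (4) allows any starting state. Their bound is also free of $S$. For a direct comparison, we therefore treat their assumption separately. It requires, for joint histories $\tau,\tau'$ of equal length and every joint pair $(a,o)$ for which the beliefs are defined,

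$$\|b(\tau\circ(a,o))-b(\tau'\circ(a,o))\|_1\le(1-\rho)\|b(\tau)-b(\tau')\|_1 .\tag{7}$$

**Theorem 2.** *Suppose there are no contacts, and that Assumption 1 and (7) hold. With Step 1 of Algorithm 2 replaced as in Appendix C.5, Algorithm 1 outputs a deterministic finite-window $\epsilon$-Nash equilibrium with probability at least $1-\delta$. The number of episodes and each player's running time are at most*

$$\mathrm{poly}\big(N,\log(1/\delta)\big)\,(2H/\epsilon)^{\mathcal O(\rho^{-1}\log(2AO))}.$$

**The price of contacts.** The exponent $km$ in Theorem 1 is of the right order.

**Proposition 4.** For all $k,m\ge1$ and $A\ge2$, there is a family of common-reward games with $N=k+1$, $H=km+1$, $O=A$, $S=A^m$, $\theta_m=0$, and at most $k$ contacts per player, with the following property. Any learner that finds a $1/2$-Nash equilibrium of each game with probability at least $1/2$ needs at least $A^{km}/4-1$ episodes. This holds even for a centralized learner.

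**Comparison with prior work.** Theorem 2 uses a subset of the hypotheses of [1] and certifies the final iterate. Compared with (1), the parameters $\kappa$ and $\beta$ disappear, the exponent no longer contains $\log(1/\epsilon)$, and the dependence on $N$ has fixed degree. Since $\beta\le1/O$, the term $\log O$ was already present in (1). The one cost is a factor of order $\log^4(1/\delta)$ in place of $\log(1/\delta)$. Theorem 1 further allows coupled transitions and observable sensors, without the shared information of [6, 7] or the oracles of [21].

## 6 Conclusion

Independent learning in partially observable potential games does not require decoupled dynamics or a coverage assumption. It is enough that the local filters are stable in expectation and that each player has few contacts.

**Limitations and future work.** A player must be able to recognize its own contacts. With contacts, a stagewise potential need not imply Assumption 1, so common rewards are the main application. Our polynomial factors are large and have not been optimized. It remains open whether undetected contacts can be handled at a similar cost.

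## A Proofs for Section 3

**Proof of Lemma 1.** Write the probability of a joint trajectory through step $h$ as a product of initial, observation, policy and transition factors. The factors $\mu_i$, $\mathbb O_{i,t}$ and $\pi_i$, and the factors $\mathbb P_{i,t}$ at non-contact steps, depend only on player $i$'s trajectory. By (2), all remaining factors depend only on the other players' trajectories and on $y_h$.

Hence the conditional law of the other trajectories, given that of player $i$, depends only on $y_h$. Averaging the reward and the kernel (2) over this law gives the claim. On impossible logs, define the resulting functions arbitrarily. ∎

**Proof of Proposition 1.** For (a) and (c), let $q_w$ be the filter started from the uniform prior. Part (c) follows by applying the contraction $m-1$ times.

For (a), the relative entropy of the point mass at $s$ with respect to the uniform prior is at most $\log S$. By the chain rule, conditioning both filters on an observation does not increase their expected relative entropy. A kernel whose rows are within total variation distance $1-\rho$ contracts relative entropy by a factor $1-\rho$ [18, Theorem 3.1]. Both filters use the same actions. The final expected relative entropy is therefore at most $(1-\rho)^{m-1}\log S$. Apply Pinsker's and Jensen's inequalities.

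For (b), we use [4, Theorem 4.1], in the form of [5, Theorem 2.1]. In a $\gamma$-observable model, restart the filter from the uniform distribution $\ell\ge C\gamma^{-4}\log(S/\theta)$ steps before the present. Then, under every policy, its expected $\ell_1$ distance from the true belief is at most $\theta$. Apply this with $\ell=m-1$ to the local model on the window, preceded by one step that moves to $s$. The restarted filter does not depend on $s$ or $\sigma$, so it serves as $q_w$. ∎

## B Algorithm details

With $\eta$ and $\theta$ from (5), put

$$\Delta=\frac{\eta^2}{16H},\qquad p_1=\frac{\eta^2}{2O^m},\qquad p_0=p_1^{2k+1},\qquad\alpha=\frac{p_0p_1}{4H}.$$

Algorithm 2 makes at most $(Z+1)ZA+2$ estimates. Each is the mean of a variable in $[0,H]$, computed from fresh episodes. Use $\mathcal O(H^2\alpha^{-2}\log(2ZA/\zeta))$ episodes for each. By Hoeffding's inequality and a union bound, all estimates are within $\alpha$ of their means with probability at least $1-\zeta$. By (3), this gives the complexity stated in Proposition 2.

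In Appendices C.1–C.3 we fix an outcome on which all estimates are this accurate. The roll-ins are then fixed policies.

For $z\in\mathcal Z_h$, let $p(z)$ be the probability that $\nu_z$ reaches $z$. Let $\bar b(z)$ be the law of $x_h$ conditional on that event, chosen arbitrarily if $p(z)=0$. The construction for plain memories gives the following property.

**Consistency.** Let $z'$ be plain, obtained from $z$ by $(a,o)$, with $p(z)>0$. Then $p(z')/p(z)$ is the probability of $o$ under belief $\bar b(z)$ and action $a$. If it is positive, $\bar b(z')$ is the corresponding Bayes update of $\bar b(z)$.

## C Proofs for Section 5

We repeatedly use the following inequality, for a nonnegative vector $f$, a distribution $q$ and a scalar $a\ge0$:

$$\big\|f-\|f\|_1\,q\big\|_1\le2\|f-aq\|_1 .\tag{8}$$

It holds because $|a-\|f\|_1|\le\|f-aq\|_1$.

### C.1 Policy search

Let $\hat\pi$ be the result of Search on steps $t_0,\dots,t_1$, and let $G=\sum_{t\ge t_0}g_t$. By Lemma 1, the expected payoff from step $t$ on, when $a$ is played and $\hat\pi$ is followed afterwards, is a function $Q_t(x_t,z_t,a)$.

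**Lemma 2.** Suppose $0\le Q_t\le B$ for $t_0\le t\le t_1$. Start the environment at step $t_0$ from any law of hidden state and memory, and let $b_t$ denote the beliefs in this process. Let $\mathcal Y$ be a set of memories with $p(z)\ge p_0$, and let $E_t$ be the event that $z_{t_0},\dots,z_t\in\mathcal Y$. Then every policy $\pi$ that agrees with $\hat\pi$ after step $t_1$ satisfies

$$\mathbb E^{\hat\pi}[G]\ge\mathbb E^\pi[G\mathbf 1_{E_{t_1}}]-\sum_{t=t_0}^{t_1}\Big(B\,\mathbb E^\pi\big[\mathbf 1_{E_t}\|b_t-\bar b(z_t)\|_1\big]+\frac{2\alpha}{p_0}\Big).$$

*Proof.* The quantity estimated for $(z,a)$ is $p(z)\langle\bar b(z),Q_t(\cdot,z,a)\rangle$. Put
$$D_t(z,a)=Q_t(\cdot,z,a)-Q_t(\cdot,z,\hat\pi(z)).$$
Then $\|D_t(z,a)\|_\infty\le B$, and $\langle\bar b(z),D_t(z,a)\rangle\le2\alpha/p_0$ for $z\in\mathcal Y$.

Let $\pi^t$ follow $\pi$ before step $t$ and $\hat\pi$ from step $t$ on. Put $U_t=\mathbb E^{\pi^t}[G\mathbf 1_{E_{t-1}}]$, where $E_{t_0-1}$ is the sure event. Since $G\ge0$, we have $U_t\ge\mathbb E^{\pi^t}[G\mathbf 1_{E_t}]$. Therefore

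$$U_{t+1}-U_t\le\mathbb E^\pi\big[\mathbf 1_{E_t}\langle b_t,D_t(z_t,a_t)\rangle\big]\le B\,\mathbb E^\pi\big[\mathbf 1_{E_t}\|b_t-\bar b(z_t)\|_1\big]+\frac{2\alpha}{p_0}.$$

Sum over $t$. ∎

### C.2 Between two contacts

For an anchor $c=(z_v,a_v)$, put $p(c)=p(z_v)$. Let $\omega_c$ be the law of $x_{v+1}$ obtained from $\bar b(z_v)$ by playing $a_v$. For the empty anchor, $p(c)=1$ and $\omega_c$ is the initial law.

Call $c$ *sound* if $p(c)\ge p_1^{2k}$ and there are distributions $\varphi$ on logs and $\psi$ on states with

$$\xi:=\|\omega_c-\varphi\otimes\psi\|_1\le2\theta/\eta .$$

The empty anchor is sound.

Fix a sound anchor $c$. The *excursion from $c$* is the process started at step $v+1$ with memory $c$ and $x_{v+1}\sim\omega_c$. Until the next contact, the log is constant and the state follows the local kernels.

For a memory $z$ with anchor $c$, put $q(z)=\bar b(z)$ if $z$ is plain. Put $q(z)=\varphi\otimes q_w$ if $z$ is merged with window $w$. Call $z$ *good* if it has anchor $c$ and

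$$p(z)\ge p_1\,p(c)\qquad\text{and}\qquad\|\bar b(z)-q(z)\|_1\le\Delta .$$

Good memories satisfy $p(z)\ge p_0$.

**Lemma 3.** In the excursion from a sound anchor $c$, every deterministic policy satisfies:

(i) $\mathbb E[\mathbf 1\{z_h\text{ is good}\}\,\|b_h-\bar b(z_h)\|_1]\le2\Delta$ for every $h>v$.

(ii) With probability at least $1-4HS\eta$, every visited memory with anchor $c$ is good.

*Proof of (i).* For $h\le v+m$, consistency gives $b_h=\bar b(z_h)$ whenever $z_h$ has anchor $c$.

Let $h>v+m$ and $l=h-m+1$. Consider a contact-free history $\tau$ of the excursion that is consistent with the policy and ends in the window $w$. Its joint probability with $x_h=(y,s')$ is

$$f_\tau(y,s')=\sum_{s_0,s}\omega_c(y,s_0)\,R_\tau(s_0,s)\,M_w(s,s').\tag{9}$$

Here $R_\tau(s_0,s)$ is the probability, starting from $s_{v+1}=s_0$, of steps $v+1,\dots,l-1$ of $\tau$ together with $s_l=s$.

Replace $\omega_c$ by $\varphi\otimes\psi$. The total $\ell_1$ change, summed over $\tau$, is at most $\xi$. Next replace $M_w(s,\cdot)$ by $L_w(s)q_w$. Given the steps before $l$, the policy is a rule on the window. So by (4), the total change is at most $\theta$.

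The resulting vectors are multiples of $\varphi\otimes q_w$. By (8),

$$\mathbb E\big[\mathbf 1\{z_h\text{ has anchor }c\}\,\|b_h-q(z_h)\|_1\big]\le2(\xi+\theta)\le6\theta/\eta\le\Delta .$$

The triangle inequality gives (i).

*Proof of (ii).* We bound, for each $h$, the probability that $z_h$ is the first memory with anchor $c$ that is not good.

Suppose $h\le v+m$. The policy can produce at most $O^m$ memories with anchor $c$ at step $h$. By consistency, each has probability $p(z)/p(c)$. The probability in question is thus at most $O^mp_1\le\eta$.

Now suppose $h>v+m$, and let $l=h-m+1$. Let $F$ be the event that steps $v+1,\dots,l-1$ have good memories and no contact. Call a state $s$ *reachable* if some deterministic policy gives $\Pr(F,\,s_l=s)\ge\eta$. For a window $w$ starting at $l$, define

$$\Lambda_w=O^{-m}+\sum_sL_w(s)+\theta^{-1}\sum_se_w(s).$$

By (4), every rule $\sigma$ satisfies

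$$\sum_{w\sim\sigma}\Lambda_w\le1+2S\le3S.\tag{10}$$

**Claim.** Let $z$ be the merged memory with anchor $c$ and window $w$. If $L_w(s)\ge\eta\Lambda_w$ for some reachable $s$, then $z$ is good.

To prove the claim, apply Lemma 2, in the excursion, to the Search that built $\nu_z$. Let $\mathcal Y$ be the set of good memories. The payoff requires the window $w$, so $Q_t\le\max_{s'}L_w(s')\le\Lambda_w$ for $t<l$. We may thus take $B=\Lambda_w$. As comparator, take the policy witnessing that $s$ is reachable, followed from step $l$ by $\hat\pi$. Using (i),

$$\frac{p(z)}{p(c)}\ge\eta L_w(s)-2H\Delta\Lambda_w-\frac{2H\alpha}{p_0}\ge\eta^2\Lambda_w-\frac{\eta^2\Lambda_w}{8}-\frac{\eta^2O^{-m}}{4}\ge\frac{\eta^2\Lambda_w}{2}\ge p_1 .\tag{11}$$

For the second condition, let $f=(p(z)/p(c))\,\bar b(z)$. This vector has the form (9) with a substochastic matrix in place of $R_\tau$. That matrix is the sum of the $R_\tau$ over the contact-free continuations of $\hat\pi$ through step $l-1$.

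Make the same two replacements as in (i). The first changes $f$ by at most $\xi\max_{s'}L_w(s')\le\xi\Lambda_w$. The second changes it by at most $\max_{s'}e_w(s')\le\theta\Lambda_w$. By (8) and (11),

$$\|\bar b(z)-\varphi\otimes q_w\|_1\le\frac{2(\xi+\theta)\Lambda_w}{\eta^2\Lambda_w/2}\le\frac{12\theta}{\eta^3}\le\Delta .$$

This proves the claim.

If $z_h$ is the first memory with anchor $c$ that is not good, then $F$ holds. By the claim, either $s_l$ is not reachable or $L_w(s_l)<\eta\Lambda_w$. The first alternative, together with $F$, has probability at most $S\eta$. For the second, condition on $s_l$ and on the steps before $l$. A contact-free window consistent with the policy then has probability $L_w(s_l)$, so (10) bounds this alternative by $3S\eta$. Summing over $h$ proves (ii). ∎

### C.3 Across contacts

**Lemma 4.** Let $d=13H^2S\eta$. In the true environment, every deterministic policy satisfies

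$$\mathbb E\big[\mathbf 1\{z_h\ne\bot\}\|b_h-\bar b(z_h)\|_1\big]\le2Hd\quad\text{for all }h,$$

$$\Pr\big(\exists h:\ z_h\ne\bot,\ p(z_h)<p_0\big)\le Hd .$$

*Proof.* Define a *restarted process* under the same policy. At each of the first $k$ contacts $u$, after $a_u$ is chosen and before the transition, replace $x_u$ by a fresh draw from $\bar b(z_u)$. Use primes for this process. In particular, $b_h'$ is the law of $x_h$ given $\tau_h$, before any replacement at step $h$.

Condition on the history through such a contact $u$, with $p(z_u)>0$. Memories at steps $h\le u+m$ whose last contact is $u$ are plain. By consistency, $b'_h=\bar b(z_h)$ for them, and each one that the policy can produce has conditional probability $p(z_h)/p(z_u)$. If an anchor $c$ is formed at step $u+m$, then, given the history, the process continues as the excursion from $c$ until the next contact.

*Step 1: failures are rare.* Declare a failure in any of these cases.

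1. A memory at a step $h\le u+m$, with last contact $u$, has $p(z_h)<p_1p(z_u)$.
2. An anchor $c$ has $\omega_c$ at $\ell_1$ distance more than $2\theta/\eta$ from every product distribution.
3. A memory with a sound anchor is not good.

Before the first failure, induction on $j$ gives three bounds:

- The memory at the $j$th contact has $p\ge p_1^{2j-1}$.
- The anchor following it has $p\ge p_1^{2j}$.
- Memories with that anchor have $p\ge p_1^{2j+1}$.

The induction starts from the empty anchor, with $j=0$. Hence, before the first failure, all anchors are sound and all memories other than $\bot$ have $p\ge p_0$.

A first failure of type 1 has probability at most $O^mp_1\le\eta$ for each contact and step. By Lemma 3(ii), a first failure of type 3 has probability at most $4HS\eta$ for each anchor.

For type 2, condition on the history through the contact $u$, and let $\omega$ be the law of $x_{u+1}$. A contact-free window $w$ on steps $u+1,\dots,u+m$, consistent with the policy, has joint probability
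$$\sum_s\omega(y,s)M_w(s,s')$$
with $x_{u+m}=(y,s')$. Replacing $M_w(s,\cdot)$ by $L_w(s)q_w$ turns this into a multiple of a product distribution. The total $\ell_1$ cost is at most $\theta$.

By (8), the distance of $\bar b(z_{u+m})$ from the product distributions has expectation at most $2\theta$ on these windows. The local transition at step $u+m$ preserves product distributions and does not increase distances. Markov's inequality thus bounds type 2 by $\eta$ for each contact.

Since $k+1\le H$,

$${\Pr}'(\text{failure})\le k(H+1)\eta+4(k+1)HS\eta\le6H^2S\eta .\tag{12}$$

*Step 2: beliefs in the restarted process.* Suppose no failure has occurred by step $h$ and $z_h\ne\bot$. Then either $b'_h=\bar b(z_h)$, or $z_h$ is good for one of the at most $H$ anchors encountered. By (12) and Lemma 3(i),

$$\mathbb E'\big[\mathbf 1\{z_h\ne\bot\}\|b'_h-\bar b(z_h)\|_1\big]\le12H^2S\eta+2H\Delta\le d.\tag{13}$$

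*Step 3: return to the true process.* Let $P_h$ and $P'_h$ be the laws of $(\tau_h,x_h)$ in the two processes. They agree for $h=1$. By (13), the replacement at step $h$ changes $P'_h$ by at most $d$ in $\ell_1$. After it, both processes apply the same Markov kernel. Hence $\|P_h-P'_h\|_1\le(h-1)d$.

The first quantity in the lemma equals
$$\sum_{\tau:\,z_h\ne\bot}\|P_h(\tau,\cdot)-P_h(\tau)\,\bar b(z_h)\|_1 .$$
Replacing $P_h$ by $P_h'$ changes this sum by at most $2(h-1)d$ and gives the left side of (13). This proves the first bound.

The event in the second bound is determined by $\tau_H$, and in the restarted process it implies a failure. Its probability is at most $6H^2S\eta+(H-1)d\le Hd$. ∎

**Proof of Proposition 2.** Let $\pi^\star$ be a deterministic best response among all history-dependent policies. Apply Lemma 2 to the final Search, with $B=H$ and $\mathcal Y=\{z\ne\bot:p(z)\ge p_0\}$. By Lemma 4 and Assumption 2, $\pi^\star$ leaves $\mathcal Y$ with probability at most $Hd+\epsilon/(16H)$. The candidate therefore loses at most

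$$H\Big(Hd+\frac{\epsilon}{16H}\Big)+H\Big(2H^2d+\frac{2\alpha}{p_0}\Big)\le\frac\epsilon{16}+3H^3d+\eta\le\frac\epsilon{16}+40H^5S\eta=\frac\epsilon8 .$$

The two value estimates are within $\alpha\le\epsilon/16$. Appendix B gives the success probability and the complexity. ∎

### C.4 Convergence of the joint play

**Proof of Proposition 3.** Fix the profile $\pi$ at the start of a round. Call a trial *clean* for player $i$ if no other player picks its slot and its routine meets the guarantee of Proposition 2. This has probability at least $1-2\zeta$. In a clean trial:

- If the trial fires, the candidate improves $V_i$ by more than $3\epsilon/8$.
- If some deviation improves $V_i$ by more than $\epsilon$, the trial fires.

The trials of a round are independent and identically distributed. The probability $f_i(\pi)$ that a trial fires for player $i$ depends only on $\pi$, and not on the round. Let $\hat f_i$ be the observed fraction of firing trials.

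Call a round *regular* if, for every $i$, we have $|\hat f_i-f_i(\pi)|\le1/(8K)$ and at most $3\zeta n$ trials are not clean. Since $1/(8K)\le\zeta$, Hoeffding's inequality shows that all rounds are regular with probability at least
$$1-3NKe^{-n/(32K^2)}\ge1-\delta/2 .$$

*A round with no active player is final.* Suppose all rounds are regular and nobody is active in round $j$. Then $f_i(\pi)\le\frac34+\frac18<1-2\zeta$ for every $i$, so $\pi$ is an $\epsilon$-Nash equilibrium.

The next round has the same profile. Each $\hat f_i$ therefore rises by at most $1/(4K)$, which is exactly the rise of the threshold. Again nobody is active. By induction, $\pi$ is the output.

*Other rounds raise the potential.* Condition on the trials of a regular round, and let $i$ be active. More than half of its trials fire, so the one it selects is not clean with probability at most $6\zeta$. The expected gain of the selected candidate against $\pi_{-i}$ is at least
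$$(1-6\zeta)\frac{3\epsilon}8-6\zeta H\ge\frac\epsilon4 .$$

For the analysis, apply the switches in order of player index. By Assumption 1, each switch changes $\Phi$ by the change in the switching player's value, which is at least $-H$. With probability at least $1-N\lambda$, independently of player $i$'s choices, no earlier player switches. Player $i$ thus contributes at least

$$\lambda\Big((1-N\lambda)\frac\epsilon4-N\lambda H\Big)\ge\frac{\lambda\epsilon}8$$

to the expected change of $\Phi$. Inactive players contribute nothing.

*Counting rounds.* Let $W_j$ be the event that rounds $1,\dots,j$ are regular and each has an active player, with $W_0$ the sure event. These events decrease, and $W_j$ is determined before the switches of round $j$. Changing one policy at a time shows that the range of $\Phi$ has length at most $NH$.

Sum the increments of $\Phi$, multiplied by $\mathbf 1_{W_j}$, over rounds $j_0+1,\dots,j_0+K_0$. The sum telescopes, and it vanishes outside $W_{j_0}$. Taking expectations gives

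$$\frac{\lambda\epsilon}8K_0\Pr(W_{j_0+K_0})\le NH\Pr(W_{j_0}).$$

Thus $\Pr(W_{j_0+K_0})\le\frac12\Pr(W_{j_0})$, and $\Pr(W_K)\le\delta/2$. With probability at least $1-\delta$, all rounds are regular and one of them has no active player. ∎

**Proof of Theorem 1.** Combine Propositions 2 and 3, noting that

$$KnJ=\mathcal O\big((NH/\epsilon)^7\log^3(2/\delta)\log(6NK/\delta)\big).$$

We have $\log(1/\theta)=\mathcal O(\log(2SH/\epsilon))$. So Proposition 1 gives $\theta_m\le\theta$ with $m=\mathcal O(\rho^{-1}\log(2SH/\epsilon))$ in cases (a) and (c), and with $\gamma^4$ in place of $\rho$ in case (b). Substituting this $m$ yields (6). ∎

### C.5 Proof of Theorem 2

In this subsection only, put

$$\eta=\frac{\epsilon}{100H^3},\qquad m=\min\{H,\,1+\lceil\rho^{-1}\log(2/\eta)\rceil\},\qquad p_0=\frac\eta Z,\qquad\alpha=\eta p_0 .$$

There are no contacts, so $x_h=s_h$ and memories are windows. Joint beliefs are products of local ones. Apply (7) $m-1$ times to joint histories that differ only for player $i$. It follows that two local histories with the same window have beliefs within $\eta$ in $\ell_1$. If $m=H$, the two histories coincide.

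For any roll-in with $p(z)>0$, the belief $\bar b(z)$ is an average of beliefs of histories with window $z$. Hence $\|b_h-\bar b(z_h)\|_1\le\eta$ whenever $p(z_h)>0$.

We choose the roll-ins by repeatedly seeking unknown windows, as in [19]. For $h=1,\dots,H$, start with $\mathcal U_h=\mathcal Z_h$ and repeat:

1. Run Search on steps $1,\dots,h-1$ with payoff $\mathbf 1\{z_h\in\mathcal U_h\}$, obtaining $\hat\pi$.
2. Estimate $\Pr^{\hat\pi}(z_h=z)$ for each $z\in\mathcal U_h$.
3. For every $z$ whose estimate is at least $2p_0$, set $\nu_z=\hat\pi$ and remove $z$ from $\mathcal U_h$. Stop if none is removed.

The remaining windows receive arbitrary roll-ins. There are at most $Z+H$ repetitions in total. As in Appendix B, all estimates are $\alpha$-accurate with probability at least $1-\zeta$, at a cost polynomial in $Z,A,H$ and $1/\epsilon$.

Let $\mathcal Y$ be the set of removed windows. They satisfy $p(z)\ge p_0$. In the last repetition for step $h$, we have $\Pr^{\hat\pi}(z_h\in\mathcal U_h)\le3Zp_0=3\eta$. Lemma 2 with $B=1$ gives, for every policy $\pi$,

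$${\Pr}^\pi(z_1,\dots,z_{h-1}\in\mathcal Y,\ z_h\notin\mathcal Y)\le3\eta+H(\eta+2\eta)\le6H\eta .$$

So every policy leaves $\mathcal Y$ with probability at most $6H^2\eta$. By Lemma 2 with $B=H$, the final Search loses at most
$$6H^3\eta+H(H\eta+2\eta)\le9H^3\eta\le\epsilon/8 .$$

Proposition 3 now applies, and $Z\le H(AO)^m$ gives the stated complexity. ∎

### C.6 Proof of Proposition 4

The construction distributes a combination lock [20] over the players. Every local state is a word in $[A]^m$, with coordinates indexed modulo $m$. All players start from a fixed word.

At step $h$, each player observes coordinate $h$ of its word. Player 1 has action set $[A]$, and its action overwrites that coordinate. The other $k$ players have one action each, and their local kernels leave the word unchanged. For every player, a window of length $m$ determines the final state. Hence $\theta_m=0$.

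For $j=1,\dots,k$, players $1$ and $j+1$ have a contact at step $jm$, and both move to player 1's updated word. At step $H=km+1$, the states of players $2,\dots,k+1$ therefore spell out the first $km$ actions of player 1. The only reward is paid at step $H$. It is $1$ for everyone if these states spell a secret $a^\star\in[A]^{km}$, and $0$ otherwise. Player 1 can secure value $1$, so a $1/2$-Nash equilibrium has value at least $1/2$.

Draw $a^\star$ uniformly. Run a learner for $T$ episodes, and then play its output for one more episode. If the learner succeeds with probability at least $1/2$, the last episode spells $a^\star$ with probability at least $1/4$.

Until $a^\star$ is first spelled, the run coincides with a run in the game with zero rewards, which is independent of $a^\star$. So the probability that any of the $T+1$ episodes spells $a^\star$ is at most $(T+1)A^{-km}$. Hence $T\ge A^{km}/4-1$. ∎
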